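\documentclass[11pt, a4paper]{article}
\usepackage[a4paper, top=2.5cm, bottom=2.5cm, left=2cm, right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\capa}{\mathrm{cap}}
\title{When One Teacher Decides: A Square-Root Law for Spontaneous Symmetry Breaking in Strongly Conforming Langevin Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Ghosh, Bhattacharya and Chakrabarti model AI-induced delusion by bistable Langevin agents on a network, and ask whether a few ``teachers'' at the hubs can stop it. We answer this from the microscopic equations, for a society that is still undecided. We assume a common initial belief and a conformity that is large relative to the noise but independent of the population size $N$. On sparse, locally convergent expanders with $1\ll n\ll N$ randomly spread teacher edges, the initial belief at which the society tips has Gaussian fluctuations of order $N^{-1/2}$, and the teachers shift it by $(\kappa(v)+o(1))n/N$. Here $v$ is the speed at which they correct their own initial error, and $\kappa$ changes sign at a critical speed $v_c$. For a symmetric double well and a neutral start, $n\gg\sqrt N$ teacher edges therefore decide the outcome in logarithmic time, while $n\ll\sqrt N$ have no asymptotic effect. Teachers slower than $v_c$ decide it in favour of the delusion. In scale-free configuration networks of minimum degree three, the largest hub alone decides with probability tending to one exactly when the degree exponent is below $3$. The Barab\'asi--Albert network is critical, and we identify its limiting success probability.
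\end{abstract}

\section{Introduction}
A population of coupled bistable units, released near its unstable state, must choose between two collective states. Noise can make this choice, and so can a very weak outside influence. Sycophantic chatbots give the question a new setting. Their agreement can drive even an ideal Bayesian user to a false belief \cite{chandra}, and the feedback has been modelled as Langevin motion of the user's log-odds in a double well \cite{escape}. Ghosh, Bhattacharya and Chakrabarti \cite{source} coupled such users through a social network. They added teachers, who start with a wrong belief and correct it at speed $v$. From a mean-field closure they computed when the delusional well disappears, and compared interventions of equal budget. We study the earlier stage, when a topic is new and the society has entered neither well. The closure cannot settle this stage, because it discards terms that do not vanish as $N\to\infty$, while the deciding signal is of order $N^{-1/2}$.

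That a weak bias selects a branch according to a Gaussian law is a classical idea for a single order parameter, due to Kondepudi and Nelson \cite{kondepudi}. Blanca \textit{et al.}~\cite{blanca} analysed such an escape rigorously for Potts dynamics on the complete graph. For diffusions on sparse graphs, local limit theorems \cite{lacker,oliveira} describe bounded times and effects of order one. Gheissari \textit{et al.}~\cite{gss} proved rapid ordering of Ising dynamics on random regular graphs, and Abdullah \textit{et al.}~\cite{abdullah} treated majority dynamics on preferential attachment graphs. Both need an initial bias of order one. Much smaller biases suffice for majority dynamics on dense random graphs \cite{tranvu}. Committed minorities are known to overturn an established consensus above a positive critical fraction \cite{xie}, and simulations show the strength of small elites of hubs \cite{out}. Closest in spirit, Ayuso Ventura and Berger \cite{ayuso} asked how few interfering vertices can bias the equilibrium Ising model on a configuration graph, and solved the analogue on trees.

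\medskip\noindent\textbf{Contributions:} We find the tipping point of the full stochastic system on sparse expanders, at fixed noise and large fixed conformity, to the precision at which a vanishing fraction of teachers becomes visible (Theorem~\ref{thm:main}). Degrees of infinite variance are allowed. For a symmetric double well and a neutral start, this answers the two questions of \cite{source} as follows.
\begin{enumerate}
\item \emph{Can a few hubs stop the delusion?} In scale-free configuration networks of minimum degree three, fast teachers succeed with probability tending to one exactly when their total degree is much larger than $\sqrt N$. One hub is enough if the exponent satisfies $2<\gamma<3$. For $\gamma>3$ the threshold is $N^{(\gamma-3)/(2\gamma-4)}$ hubs. Barab\'asi--Albert networks lie on the boundary (Theorem~\ref{thm:hubs}). At large enough conformity, no placement of total degree $N^{1/2-\varepsilon}$ has an asymptotic effect (Theorem~\ref{thm:any}).
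\item \emph{Are few fast teachers better than many slow ones?} The two can have opposite effects. There is a single critical speed, below which teachers push the society into the delusion. Its strong-conformity limit is explicit and depends only on the drift and the teachers' initial belief (Theorem~\ref{thm:speed}).
\end{enumerate}
The proof does not approximate the mean opinion. For each realisation of the noise we construct a trajectory that stays on the saddle, and measure the teachers' effect with the adjoint linearisation along it.

\section{Methodology}
\subsection{The Microscopic Equations and the Tipping Law}
For vectors on the $N$ regular nodes write $\bar y=N^{-1}\sum_i y_i$, $\ip yz=\overline{yz}$ and $\|y\|_r=(\overline{|y|^r})^{1/r}$. Functions act coordinatewise. Norms on the probability space are written $\|\cdot\|_{L^r}$, and ``whp'' means with probability tending to one as $N\to\infty$.

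Let $A$ be the adjacency matrix among regular nodes, with multiple edges allowed, and let $k_i^A$ count the edges from $i$ to teachers. The model of \cite{source}, started from a common belief $x$, is
\begin{align}
dH_i&=\Big[h(H_i)+J\sum_l A_{il}(H_l-H_i)+Jk_i^A\big(H_A(t)-H_i\big)\Big]dt+k_s\,dW_i,\qquad H_i(0)=x,\label{eq:model}\\
h(y)&=ay-k_s\mu-(r_2-r_1)-r_2e^{y}+r_1e^{-y},\qquad H_A(t)=H_A(0)-vt.\nonumber
\end{align}
Here $r_1,r_2,k_s>0$, $v\ge0$, and the $W_i$ are independent Brownian motions. No parameter depends on $N$. We assume that $h$ is bistable, with simple zeros $x_-<x_u<x_+$, and put
\[
\lambda=h'(x_u)>0,\qquad L=\max h',\qquad \theta_\pm=(x_u+x_\pm)/2 .
\]
The drift is \emph{balanced} if $y\mapsto h(x_u+y)$ is odd. An example is $r_1=r_2$, $\mu=0$, $a>2r_1$, which describes a topic with no prior leaning.

Let $\tau$ be the first time at which the mean opinion $\bar H$ is outside $(\theta_-,\theta_+)$. The society is \emph{saved} if this happens on the lower side, and \emph{lost} if it happens on the upper, delusional side. Solutions with the same noise are increasing in $x$ and decreasing in $v$. The \emph{tipping point} is the random variable
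\[
X_c=\sup\{x:\text{ the society started from $x$ is saved}\}.
\]

We build the network from a \emph{base network} $G$ on the regular nodes, with Laplacian $\Delta\le 0$, and a set of potential \emph{ties} of three types:
\begin{itemize}
\item a \emph{link} at $i$ adds a teacher edge at $i$;
\item a \emph{rewiring} of an edge $ij$ replaces it by a teacher edge at $i$;
\item a \emph{cut} of an edge $ij$ replaces it by teacher edges at both $i$ and $j$.
\end{itemize}
Each edge carries at most one tie. A tie $e$ is active if $\xi_e=1$. The indicators $\xi_e$ are independent of the noise, with means $\pi_e$ and pairwise nonpositive covariances. Let $n$ be the expected number of teacher edges and $\nu=n/N$. Let $d_i$ count the endpoints of active ties at $i$, and put $q_i=\E d_i$. We assume:
\begin{itemize}
\item[(A1)] $G$ has bounded mean degree, and $-\ip y{\Delta y}\ge\Lambda\|y-\bar y\|_2^2$ for a fixed $\Lambda>0$.
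\item[(A2)] $n\to\infty$, $\nu\to0$, and $\|q\|_{1+\alpha}\le K\nu$ for fixed $\alpha\in(0,1]$ and $K$.
\item[(A3)] $G$ converges locally when seen from a uniform node, and also when seen from a tie (with its type) chosen proportionally to $\pi_e$. In the second limit, all components are transient after the edge of the tie, if it has one, is deleted.
\end{itemize}
Section~\ref{sec:results} shows that hubs of standard scale-free networks have this form. In the second limit, activate the distinguished tie, and let $\varphi_i$ be the probability that simple random walk from $i$ never reaches a teacher. Let $\capa>0$ be the mean of $\varphi_i$ at the regular end of a teacher edge.

\begin{theorem}\label{thm:main}
There is $C_0=C_0(h,\alpha)$ such that, under \textup{(A1)--(A3)} and $J\Lambda\ge C_0(1+k_s^2)$,
\begin{equation}\label{eq:main}
X_c=x_N+\frac{\sigma}{\sqrt N}\,\mathcal N_N+\big(\kappa(v)+o_{\PP}(1)\big)\frac nN .
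\end{equation}
The number $x_N$ depends only on the base system, and equals $x_u$ if $h$ is balanced. The variable $\mathcal N_N$ does not depend on the ties and converges in law to a standard Gaussian. The constants $\sigma>0$ and $\kappa(v)$ depend on the networks only through the limits in \textup{(A3)}. For each $\varepsilon>0$, whp $\tau\le\frac2\lambda\log(N/n)$ for all $x$ with $|x-X_c|\ge\varepsilon n/N$.
\end{theorem}

\begin{theorem}\label{thm:speed}
Assume \textup{(A1)--(A3)} and $H_A(0)>x_u$, and put $v_0=\lambda(H_A(0)-x_u)$. As $J\to\infty$ with everything else fixed,
\begin{equation}\label{eq:limits}
\sigma^2\to\frac{k_s^2}{2\lambda},\qquad \frac{\kappa(v)}J\to\frac{\capa}{\lambda^2}\,(v-v_0).
\end{equation}
For each large enough $J$ there is $v_c>0$ with $\kappa(v)<0$ for $v<v_c$ and $\kappa(v)>0$ for $v>v_c$. Moreover $v_c\to v_0$ as $J\to\infty$.
\end{theorem}

In the proofs we set
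\[
p=\frac{25L}{\alpha\lambda},\qquad p'=\frac p{p-1},\qquad \eta=\frac{1+k_s^2}{J\Lambda},\qquad \rho=\eta^{1/4}.
\]
Constants $C$ depend only on $h$ and $p$, and $\eta$ is small in terms of $h$ and $p$. Constants $C'$ may depend on all fixed quantities except $J$, and constants $C_J$ also on $J$. We always take $N$ large.

\subsection{Moments and Locality}
In terms of the base network, \eqref{eq:model} reads
\begin{equation}\label{eq:forced}
dH=[h(H)+J\Delta H+f]\,dt+k_s\,dW,\qquad f=\sum_e\xi_ef^e .
\end{equation}
Each teacher edge of $e$ at $i$ contributes $J(H_A-H_i)$ to $f^e_i$. A deleted edge $ij$ contributes $J(H_i-H_j)$ at $i$ and the opposite at $j$. Solutions with $f=0$ are \emph{base solutions}. All solutions below have the same noise and start from a common belief within distance $1$ of $x_u$, which may depend on the noise.

Let $P_t=e^{tJ\Delta}$ be the random walk semigroup. The difference $y$ between a solution and a base solution obeys $\dot y=cy+J\Delta y+f$, where $c\le L$ is a secant slope of $h$. The Feynman--Kac formula gives
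\begin{equation}\label{eq:FK}
|y(t)|\le e^{Lt}P_t|y(0)|+\int_0^te^{Ls}P_s|f(t-s)|\,ds .
\end{equation}

\begin{lemma}\label{lem:mom}
Fix $r\ge1$. On any network, conditionally on the ties,
\[
\E\cosh(rH_i(t))\le C'e^{rvt},\qquad \|H_i(t)\|_{L^r}\le C'(1+t),\qquad \|f_i(t)\|_{L^r}\le C'J(1+t)d_i .
\]
Base solutions $Z$ satisfy $\E\cosh(rZ_i(t))\le C'$.
\end{lemma}
\begin{proof}
By comparison it suffices to treat the initial values $x_u\pm1$. The convex function $\phi(y)=\cosh(ry)$ satisfies $\phi'h+\frac12k_s^2\phi''\le C'-\phi$. By It\^o's formula, $z_i=\E\phi(H_i)$ obeys $\dot z_i\le C'-z_i+J\sum_{l\sim i}(z_l-z_i)$, with $z_l=\phi(H_A)$ at teachers. The maximum principle gives the exponential moments, and these imply the other bounds.
\end{proof}

Call a random field $(y_i)$ \emph{quasi-local} if, at a uniform node $i$ and for all large $N$, it can be approximated arbitrarily well in probability by a bounded function of a ball of fixed radius around $i$ and the noise in that ball. The function must not depend on $N$. For families $(y_e)$ indexed by ties, use the ball of $G$ around $e$ and the measure $\Q_N[y]=n^{-1}\E\sum_e\xi_ey_e$. By (A2) and H\"older's inequality, a field $y\ge0$ independent of the ties satisfies
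\begin{equation}\label{eq:ac}
\Q_N\Big[\sum_{i\in e}(P_ty)_i\Big]\le K\,\E\|y\|_{1+1/\alpha}\qquad(t\ge0).
\end{equation}

\begin{lemma}\label{lem:local}
\textup{(i)} If $(y_i)$ is quasi-local and $\E\|y\|_2^2$ is bounded, then $\bar y$ converges in probability to a constant. So does $n^{-1}\sum_e\xi_ey_e$ if $(y_e)$ is quasi-local and $\Q_N[y^2]$ is bounded.

\textup{(ii)} The values of a quasi-local field near a tie are quasi-local, if the field is independent of the ties. If the initial belief converges in probability to a constant, then at fixed times the base solution, and the values of $H$ near a tie, are quasi-local. So are Feynman--Kac averages over bounded times whose potential is quasi-local and at most $L$, and whose terminal data are quasi-local and have bounded second moment at the walk's endpoint.
\end{lemma}
\begin{proof}
By local convergence, a set of small density has an $R$-neighbourhood of small density. By \eqref{eq:ac}, that neighbourhood carries a small fraction of the ties. This gives the first claim in (ii), and shows that two independently chosen ties are far apart. Applied to $\{i:q_i>\sqrt\nu\}$, it shows that $\sum q_i=o(1)$ over the ball around a typical tie. The covariances are nonpositive, so under $\Q_N$ this ball contains no other active tie whp.

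In (i), uniform integrability reduces the claim to bounded nonnegative local functions. Chebyshev's inequality, applied over the ties and then over the noise, reduces it to convergence of means, which is (A3).

For (ii), the walk from a uniform node makes $O(Jt)$ jumps on average by time $t$. Hence it does not explode in either local limit, and one active tie does not change this. Compare a solution with the solution on the ball of radius $R$. By Lemma~\ref{lem:mom} and the Feynman--Kac formula stopped at the boundary, their difference is at most a constant times the probability of reaching the boundary. This tends to zero as $R\to\infty$. Changing the initial belief by $\varepsilon$ changes the solution by at most $\varepsilon e^{Lt}$. Finally, paths that leave the ball contribute little to a Feynman--Kac average, by Cauchy--Schwarz.
\end{proof}

Part (ii) is the standard locality argument of \cite{lacker,oliveira}. We write $\Q$ for the limit of $\Q_N$. It describes an infinite network with one active tie, together with its noise.

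\subsection{The Macroscopic Drift}
Let $T=\log^2N$, and let $O$ solve $dO=J\Delta O\,dt+k_s\,dW$ with $O(0)=0$. For $j=1,2$ put
\[
\mathcal G_j=\Big\{\sup_{t\le T}\|O\|_4<2j\sqrt\eta,\quad \sup_{t\le T}\|e^{|O|}\|_{8p}<2j\Big\}.
\]
Then $\PP(\mathcal G_1)=1-O(N^{-r})$ for every $r$. Indeed, each $O_i(t)$ is centred Gaussian with variance at most $\eta$, so the means of $\overline{O^4}$ and $\overline{e^{8p|O|}}$ are at most $3\eta^2$ and $3$. The covariance matrix has norm at most $k_s^2T$. By the Gaussian Poincar\'e inequality in $L^r$ \cite{pisier}, both averages have $r$-th central moment $O((T/N)^{r/2})$. Take a union bound over a time grid of mesh $1/N$. The Gaussian increment bound $\operatorname{Var}(O_i(t)-O_i(s))\le2k_s^2|t-s|$ controls the times in between.

For any solution write $U=H-O$ and $m=\bar U$. On $\mathcal G_2$ we have $|m-\bar H|<4\rho^2$.

\begin{lemma}\label{lem:drift}
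The following hold on $\mathcal G_2$ up to time $T$.

\textup{(i)} Every base solution satisfies $\|\cosh Z\|_{2p}\le C$.

\textup{(ii)} Suppose that $|m|\le C$ on $[0,t']$ and $\int_0^{t'}\ip{|f|}{1+|U|}\,dt\le\eta$. Then $\|U-m\|_2\le C\rho^2$ on $[0,t']$. If $\pm(m-x_u)\ge\rho$ at some time, then $\pm(m-x_u)>\rho/2$ for the rest of the interval, and $\bar H$ lies beyond $\theta_\pm$ once a further time $C/\rho$ has passed.
\end{lemma}
\begin{proof}
(i) Let $\phi(y)=\cosh(4py)$. Treating $|y|\ge|o|+C$ and $|y|<|o|+C$ separately gives $\phi'(y)h(y+o)\le-\phi(y)+Ce^{(4p+2)|o|}$. Since $\ip{\phi'(U)}{\Delta U}\le0$, we get $\frac d{dt}\overline{\phi(U)}\le C-\overline{\phi(U)}$. Now use $\cosh Z\le e^{|O|}\cosh U$.

(ii) Put $V=U-m$ and write $h(U+O)-h(m+O)=(L-b)V$ with $b\ge0$. We have $\|h(m+O)-h(m)\|_2\le C\sqrt\eta$ and $J\Lambda\ge L+2$, so
\[
\tfrac12\tfrac d{dt}\|V\|_2^2\le-\|V\|_2^2-\ip b{V^2}+C\eta+\ip{|f|}{|V|}.
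\]
Thus $\|V\|_2^2\le C\eta$, and $\int_I\ip b{V^2}\le C\eta$ on every interval $I$ of length at most one. Since $b|V|\le bV^2+Ce^{|O|}|V|$, averaging the equation for $U$ yields
\[
\int_I|\dot m-h(m)|\,dt\le C\rho^2 .
\]
On $[x_u+\rho/2,(\theta_++x_+)/2]$ we have $h\ge\rho/C$, which dominates this error. This proves the claim for the upper sign. The lower sign is the same.
\end{proof}

By (i), part (ii) applies to base solutions on all of $[0,T]$. Hence, on $\mathcal G_2$, there is a unique initial belief $X_0\in(x_u-\rho,x_u+\rho)$ whose base solution has mean $x_u$ at time $T$. This \emph{saddle trajectory} satisfies $|m-x_u|<\rho$ throughout $[0,T]$. Off $\mathcal G_2$ we set $X_0=x_u$.

\subsection{Analysis of the Saddle}
For a base solution $Z$ and $S\le T$, let $g^S>0$ solve the adjoint equation
\[
-\dot g=h'(Z)g+J\Delta g
\]
on $[0,S]$, with $g^S(S)$ constant in space and $\bar g^S(0)=1$. The next lemma is an invariant cone argument. It shows that influence on the outcome is spread over the whole network.

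\begin{lemma}\label{lem:cone}
There is $\delta=\delta(\eta)$, tending to zero with $\eta$, such that on $\mathcal G_2$, if $|m-x_u|\le\rho$ on $[0,S]$,
\[
\|g^S/\bar g^S-1\|_p\le\delta,\qquad \big|\tfrac d{dt}\log\bar g^S+\lambda\big|\le\delta,\qquad \|g^{S'}(t)-g^{S}(t)\|_p\le C2^{t-S'}\quad(t\le S'\le S).
\]
\end{lemma}
\begin{proof}
We have $|h'(z)-\lambda|\le C|z-x_u|^{1/p}\cosh z$, so Lemma~\ref{lem:drift} gives $\|h'(Z)-\lambda\|_p\le\delta_1:=C\rho^{1/p}$. Let $\mathcal U$ be the adjoint propagator across an interval of length $t\le1$, divided by $e^{\lambda t}$. By Feynman--Kac, $|\mathcal Uy-P_ty|\le\mathcal K|y|$ for a kernel with $0\le\mathcal K\le e^LP_t$ and $\|\mathcal K1\|_p\le e^L\delta_1$.

Interpolation between $r=2$ and $r=\infty$ gives $\|P_1y-\bar y\|_p\le2e^{-2J\Lambda/p}\|y\|_p$. Take $t=1$ and $\|y\|_p\le1$, and split $|y|$ at height $\delta_1^{-1/2}$. The part above this height has mean at most $\delta_1^{1/2}$. Therefore
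\[
\|\mathcal Uy-\bar y\|_p\le\delta_2:=C\big(\delta_1^{1/2}+e^{-2J\Lambda/p}\big).
\]
For small $\delta_2$, the map $y\mapsto\mathcal Uy/\overline{\mathcal Uy}$ is then $\frac12$-Lipschitz on $\{\bar y=1,\ \|y-1\|_p\le1\}$, with values within $5\delta_2$ of $1$. A shorter first step, applied to the constant terminal vector, lands within $C\delta_1$ of $1$. This proves the first bound. It also shows that the profiles $g/\bar g$ for $S'$ and $S$ differ by at most $C2^{t-S'}$. The other two bounds follow from $\frac d{dt}\log\bar g=-\ip{h'(Z)}{g/\bar g}$.
\end{proof}

From now on $Z$ is the base solution started from $X_0$, and $g=g^T$ along it, with $g=0$ off $\mathcal G_2$. Both are independent of the ties. We take $\delta\le\min(1,\lambda/4)$, so that
\begin{equation}\label{eq:gdecay}
\|g(t)\|_p\le2\bar g(t)\le2e^{-\lambda t/2}.
\end{equation}

\begin{lemma}\label{lem:clt}
There is a convergent sequence $x_N$, equal to $x_u$ if $h$ is balanced, such that $\sqrt N(X_0-x_N)$ converges in law to a centred Gaussian of variance $\sigma^2>0$. Each $g(t)$ is quasi-local, and $\sigma^2\to k_s^2/2\lambda$ as $J\to\infty$.
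\end{lemma}
\begin{proof}
Differentiating $\bar Z(T)=x_u$ implicitly gives the Malliavin derivative $D_{i,t}X_0=-k_sg_i(t)/N$ on $\mathcal G_2$. The functionals $\sup_t\|O\|_4$ and $\sup_t\log\|e^{|O|}\|_{8p}$ are $k_s\sqrt T$-Lipschitz in the Cameron--Martin norm. Let $\psi\in[0,1]$ be a fixed Lipschitz function of them, equal to one on $\mathcal G_1$ and supported inside $\mathcal G_2$. Put $F=\psi\,(X_0-x_u)$ and $x_N=x_u+\E F$. If $h$ is balanced, then $F$ is odd in $W$, so $\E F=0$.

The derivative of $\psi$ vanishes on $\mathcal G_1$ and is therefore negligible. With $\mathcal F_t$ the noise filtration, the Clark--Ocone formula \cite{nualart} gives
\begin{equation}\label{eq:CO}
\sqrt N\,(F-\E F)=-\frac{k_s}{\sqrt N}\sum_i\int_0^T\E[g_i(t)\mid\mathcal F_t]\,dW_i(t)+o_{L^2}(1).
\end{equation}
By \eqref{eq:gdecay} the right side is bounded in $L^2$. In particular $X_0-x_N\to0$ in probability.

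Suppose $x_N$ had limit points $x<x'$, and write $Z^x$ for the base solution from $x$. By Lemma~\ref{lem:local}, $\bar Z^x(t)$ and $\bar Z^{x'}(t)$ have deterministic limits along the full sequence. Comparison with $Z$ along the two subsequences puts these limits within $2\rho$ of $x_u$, for every $t$. Fix $S$. By Lemma~\ref{lem:drift}(ii), whp both solutions, and so all solutions between them, keep $|m-x_u|\le\rho$ on $[0,S]$. Lemma~\ref{lem:cone} then gives $\partial_y\bar Z^y(S)=1/\bar g^S(S)\ge e^{\lambda S/2}$ for $y\in[x,x']$. Thus $(x'-x)e^{\lambda S/2}\le2\rho$ for all $S$, which is impossible.

So $X_0$ converges to a constant. By Lemma~\ref{lem:local}, $g^S(t)$ is quasi-local, and by Lemma~\ref{lem:cone} so is $g(t)$. Hence $\E[g(t)\mid\mathcal F_t]$ is quasi-local too. By Lemma~\ref{lem:local}(i) and \eqref{eq:gdecay}, the quadratic variation $k_s^2\int_0^T\|\E[g(t)\mid\mathcal F_t]\|_2^2\,dt$ converges in probability to a constant $\sigma^2$. Lemma~\ref{lem:cone} gives
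\[
\frac{k_s^2}{2(\lambda+\delta)}\le\sigma^2\le\frac{k_s^2(1+\delta)^2}{2(\lambda-\delta)} .
\]
The martingale central limit theorem, applied to \eqref{eq:CO}, completes the proof.
\end{proof}

\subsection{Derivation of the Critical Tipping Point ($X_c$)}
For a solution $H$ of \eqref{eq:forced} define
\[
Y=H-Z,\qquad M=\ip gY,\qquad \chi(y)=\sqrt{1+y^2}-1,\qquad \mathcal R=\ip g{\chi(Y)\cosh Z}.
\]
The linearised base flow conserves $M$. We claim that for the full flow
\begin{equation}\label{eq:star}
|M(t)-M(s)|\le C\mathcal R(s)+C\int_s^t\big(\mathcal R+\ip g{|f|}\big)\qquad(s\le t\le T).
\end{equation}
Write $h(H)-h(Z)=(L-b)Y$ with $b\ge0$. Treating $|Y|\le1$ and $|Y|>1$ separately gives
\[
|\dot M|=\big|\ip g{h(H)-h(Z)-h'(Z)Y+f}\big|\le C\ip g{b\chi(Y)}+C\mathcal R+\ip g{|f|}.
\]
The function $\chi$ is convex, with $|\chi'|\le1$ and $\chi\le y\chi'\le2\chi$. Hence $\partial_t\chi(Y)\le(2L-b)\chi(Y)+J\Delta\chi(Y)+|f|$, and
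\[
\tfrac d{dt}\ip g{\chi(Y)}\le-\ip g{b\chi(Y)}+C\mathcal R+\ip g{|f|}.
\]
Integrating this bounds the term containing $b$, and proves \eqref{eq:star}.

The next lemma is deterministic. It shows that the sign of $M$ decides the outcome, even when $M$ is far smaller than $\|Y\|_2$.

\begin{lemma}\label{lem:decide}
Work on $\mathcal G_2$. Let $t_1\le t_2\le T$ with $\tau>t_1$ and $M_1=M(t_1)\ne0$. Suppose that $t_2\ge\frac3{2\lambda}\log(1/|M_1|)$ and that, for some $\epsilon=\epsilon_N\to0$,
\[
\|Y(t_1)\|_2^2+\int_0^{t_2}\ip{|f|}{1+|Y|+|U|}\le\epsilon,\qquad
\bar g(t_1)\,\epsilon^{1-2/p}+\int_{t_1}^{t_2}\ip g{|f|}=o(|M_1|).
\]
Then $\tau\le t_2$ for large $N$. The society is saved if $M_1<0$ and lost if $M_1>0$.
\end{lemma}
\begin{proof}
Put $\beta(t)=|M_1|/\bar g(t)$. Then $\beta(t_1)\le2\sqrt\epsilon$, and $\beta$ grows at exponential rate at least $3\lambda/4$. Lemma~\ref{lem:cone} gives $|\bar Y-M/\bar g|\le\delta\|Y\|_2$. As long as $|M-M_1|\le|M_1|/2$, (A1) therefore yields
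\[
\tfrac12\tfrac d{dt}\|Y\|_2^2\le-2\|Y\|_2^2+(L+2)\bar Y^2+\ip{|f|}{|Y|}\le-\|Y\|_2^2+C\beta^2+\ip{|f|}{|Y|},
\]
so $\|Y\|_2^2\le C(\epsilon+\beta^2)$. Since $\chi(y)\le|y|^{2-4/p}$, H\"older's inequality and Lemma~\ref{lem:drift}(i) give $\mathcal R\le C\bar g\,\|Y\|_2^{2-4/p}$. As $p\ge8$, \eqref{eq:star} implies
\[
|M(t)-M_1|\le\big(o(1)+C\beta(t)^{1/2}\big)|M_1|\qquad\text{while }\beta\le1 .
\]
By continuity, $|M-M_1|\le|M_1|/2$ persists until $\beta$ reaches a constant $\beta_0=\beta_0(h,p)>0$. Take $\beta_0$ so small that $\|Y\|_2\le C\beta_0$ rules out an earlier exit. For small $\eta$, at that moment $\bar Y$ has the sign of $M_1$ and $|\bar Y|\ge\beta_0/2-C\delta\beta_0>2\rho$. So the mean $m$ belonging to $H$ is more than $\rho$ from $x_u$, on that side. This happens by time $\frac4{3\lambda}\log(1/|M_1|)$, and Lemma~\ref{lem:drift}(ii) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
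Fix a real $u$ and start $H$ from $X_0+u\nu$. Put $t_1=\frac\alpha{4L}\log\frac1\nu$ and $t_2=\frac2\lambda\log\frac1\nu$.

\emph{Step 1: bounded times.} Fix $S$, and let $Z'$ be the base solution from $X_0+u\nu$. By \eqref{eq:FK} and \eqref{eq:star}, $\ip g{Z'-Z}(S)=u\nu+O(\nu^2)$ on $\mathcal G_2$. Let $c$ be the secant slope between $H$ and $Z'$. Let $\tilde g$ solve $-\partial_t\tilde g=c\tilde g+J\Delta\tilde g$ with $\tilde g(S)=g(S)$. Then
\begin{equation}\label{eq:Psi}
\ip g{H-Z'}(S)=\frac\nu n\sum_e\xi_e\Psi_e,\qquad \Psi_e=\int_0^S\sum_if_i^e(t)\,\tilde g_i(t)\,dt .
\end{equation}
We have $0\le\tilde g(t)\le e^{LS}P_{S-t}g(S)$. By Lemma~\ref{lem:mom}, (A2), \eqref{eq:gdecay} and H\"older's inequality, $\Q_N[(\Psi/J)^2]$ is bounded uniformly in $N$ and $J$. By Lemma~\ref{lem:local}, $\Psi_e$ is quasi-local and
\[
M(S)/\nu\to u-\kappa_S\ \text{ in probability},\qquad \kappa_S:=-\Q[\Psi].
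\]
The constant $\kappa_S$ does not depend on $u$.

\emph{Step 2: times up to $t_1$.} Conditionally on the ties, Lemma~\ref{lem:mom} and \eqref{eq:FK} give
\[
\|Y_j(t)\|_{L^8}\le C'(1+t)\min(1,D_j),\qquad D_j=\nu e^{Lt}+J\int_0^te^{Ls}(P_sd)_j\,ds .
\]
We now average over the ties. By (A2), $\|\E D\|_{1+\alpha}\le C_J\nu e^{Lt}$. The covariance assumption gives $\operatorname{Var}(P_sd)_j\le2\sum_iP_s(j,i)^2q_i$. The symmetric matrix with entries $P_s(j,i)^2$ has row sums $P_{2s}(j,j)\le e^{-2J\Lambda s}+1/N$, which bounds its norm for every exponent. Since $p'\le1+\alpha$ and $1/N\le\nu$, Minkowski's inequality yields
\[
\big\|\sqrt{\operatorname{Var}D}\big\|_{2p'}\le J\sqrt{2K\nu}\int_0^te^{Ls}\big(e^{-J\Lambda s}+N^{-1/2}\big)ds\le C'\sqrt\nu+C_J\nu e^{Lt}.
\]
Also $\E\min(1,D_j)^2\le2(\E D_j)^{1+\alpha/2}+2\operatorname{Var}D_j$, and $(1+\alpha/2)p'\le1+\alpha$. Hence, for $t\le t_1$,
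\begin{equation}\label{eq:Dbound}
\big\|\E\min(1,D)^2\big\|_{p'}\le C'\nu+C_J\,\nu^{(1-\alpha/4)(1+\alpha/2)}\le C'\nu .
\end{equation}
Let $\hat g_j=\|g_j\|_{L^2}$, so that $\|\hat g(t)\|_p\le2e^{-\lambda t/2}$. The pair $(g,Z)$ is independent of the ties. Apply H\"older's inequality first over the noise and then over the nodes. This gives
\[
\E\mathcal R(t)\le C'\nu(1+t)^2e^{-\lambda t/2}\quad(t\le t_1),\qquad
\E\ip g{|f|}(t)\le C'J\nu(1+t)e^{-\lambda t/2}\quad(t\le T).
\]
By \eqref{eq:star}, $\E|M(t)-M(S)|\le C'J\nu e^{-\lambda S/4}$ for $S\le t\le t_1$. So $\kappa_S$ has a limit $\kappa=\kappa(v)$, and
\begin{equation}\label{eq:tail}
|\kappa-\kappa_S|\le C'Je^{-\lambda S/4},\qquad M(t_1)/\nu\to u-\kappa\ \text{ in probability}.
\end{equation}

\emph{Step 3: the decision.} Let $u\ne\kappa$ and $\epsilon=\nu^{1-1/p}$. We check the hypotheses of Lemma~\ref{lem:decide}. By \eqref{eq:Dbound} and Lemma~\ref{lem:mom}, the left side of the first displayed hypothesis has mean at most $C_J\nu\log^3(1/\nu)=o(\epsilon)$. For the second, the integral has mean $o(\nu)$, and our choice of $p$ gives
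\[
\bar g(t_1)\,\epsilon^{1-2/p}\le\nu^{1+\alpha\lambda/(8L)-3/p}=o(\nu).
\]
By Gronwall's inequality, $\|Y\|_2^2\le C'\epsilon e^{2Lt_1}\to0$ on $[0,t_1]$, so $\tau>t_1$.

Thus whp the society is saved by time $t_2$ if $u<\kappa$, and lost by time $t_2$ if $u>\kappa$. Monotonicity in $x$ gives $X_c=X_0+(\kappa+o_\PP(1))\nu$ and the bound on $\tau$. Lemma~\ref{lem:clt} now gives \eqref{eq:main}. Two sequences with the same local limits can be interleaved, so they have the same $\sigma$ and $\kappa$.
\end{proof}

\subsection{The Critical Speed and the Intervention Budget}
\begin{proof}[Proof of Theorem~\ref{thm:speed}]
The limit of $\sigma$ is in Lemma~\ref{lem:clt}. For $\kappa$ we work under $\Q$, where the law of the network does not depend on $J$. Lemma~\ref{lem:mom}, \eqref{eq:ac} and the Feynman--Kac formulas pass to this limit. Moreover $Z'=Z$ there, and (A1) becomes $P_t(i,j)\le e^{-J\Lambda t}$. With $y=H-Z$ we have $\Psi=\sum_jg_j(S)y_j(S)$ and, given the network,
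\begin{equation}\label{eq:single}
\|y_j(t)\|_{L^r}\le C'J(1+t)e^{Lt}\int_0^t\sum_{i\in e}P_s(j,i)\,ds .
\end{equation}

\emph{Step 1: the limit $J\to\infty$.} Fix $0<t<S$. By Lemmas~\ref{lem:drift} and \ref{lem:cone}, $Z-x_u$ and $g(S)-e^{-\lambda S}$ tend to zero in $\|\cdot\|_p$. By \eqref{eq:ac} they also tend to zero at the position of a walk started from the tie. By \eqref{eq:single}, $y$ is $O(e^{-J\Lambda s})$ in mean at that position after time $s$. So $c\to\lambda$ in mean along the walk, and $\tilde g_i(t)\to e^{-\lambda t}$ in probability for $i\in e$.

Let $\Delta'$ generate the walk on the network with the tie active, killed at teachers. Then $\dot y=cy+J\Delta'y+J\tilde f$, where $\tilde f_i=k_i^A(H_A-Z_i)$, plus $Z_i-Z_j$ if the edge $ij$ is deleted. Running the killed walk $I$ at unit rate, we get
\[
y_i(t)=\int_0^{Jt}\E_i\Big[\exp\Big(\frac1J\int_0^sc_{I_r}(t-r/J)\,dr\Big)\tilde f_{I_s}(t-s/J)\Big]ds .
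\]
The exponential is at most $e^{LS}$ and tends to one, while $\tilde f\to k^A(H_A-x_u)$. By transience, the walk spends finite expected time at the tie. Also $\E_i\int_0^\infty k^A_{I_s}\,ds$ is the killing probability $1-\varphi_i$. Dominated convergence gives $H_A-H_i\to\varphi_i(H_A-x_u)$.

The terms from a deleted edge cancel in $\sum_if_i^e$. So \eqref{eq:Psi} and the second moment bound on $\Psi/J$ yield
\[
\kappa_S/J\to\capa\int_0^Se^{-\lambda t}\big(x_u-H_A(t)\big)\,dt .
\]
Letting $S\to\infty$ and using \eqref{eq:tail} proves \eqref{eq:limits}.

\emph{Step 2: strict monotonicity.} Let $v<v'$, and let $z=H^v-H^{v'}\ge0$ be the difference of the corresponding solutions. Then $\kappa_S(v')-\kappa_S(v)=\Q\sum_lg_l(S)z_l(S)$, so $\kappa$ is nondecreasing. We show that it is strictly increasing on $[0,v_0+1]$ when $J$ is large.

Let $i$ be a neighbour of a teacher, and $\mathcal V$ its component once the edge of the tie is deleted. Then $z_j(1)>0$ for $j\in\mathcal V$. Let $\tilde c$ be the secant slope between the two solutions. Let $\Theta$ be the adjacency matrix of the deleted edge plus $\operatorname{diag}(k^A)$. Let $\hat z$ solve $\partial_t\hat z=\tilde c\hat z+J(\Delta-\Theta)\hat z$ with $\hat z(1)=\mathbf 1_j$. The matrix $\Delta-\Theta$ has nonnegative off-diagonal entries, and is entrywise below both $\Delta$ and $\Delta'$. Hence $z\ge z_j(1)\hat z$ and $0\le\hat z(t)\le e^{Lt}P_{t-1}\mathbf 1_j$. Duhamel's formula gives, for every $S\ge1$,
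\begin{equation}\label{eq:loss}
\sum_lg_l(S)z_l(S)\ge z_j(1)\big(g_j(1)-\mathcal L_j\big),\qquad \mathcal L=\int_1^\infty e^{Lt}P_{t-1}\phi(t)\,dt,
\end{equation}
where $\phi=|\tilde c-h'(Z)|\,g+J\Theta g$.

Lemma~\ref{lem:mom}, \eqref{eq:single} and \eqref{eq:ac} give $\Q\sum_l\phi_l(t)\le C_Je^{C't}$, uniformly in $v,v'\le v_0+1$. If $J\Lambda>C'+L$, it follows that $\Q(P_s\mathcal L)_i\le C_Je^{-J\Lambda s}$. Let $j$ be the position at a large time $s$ of the base walk from $i$. Then $\mathcal L_j$ is small with probability close to one. By \eqref{eq:ac} and Lemma~\ref{lem:cone}, $g_j(1)\ge\frac12e^{-2\lambda}$ except with probability $O(\delta)$. By transience, $j\in\mathcal V$ with probability bounded below independently of $s$ and $J$. So for large $J$, with positive probability some $j\in\mathcal V$ has $g_j(1)>\mathcal L_j$. By \eqref{eq:loss}, $\kappa(v')>\kappa(v)$.

Together with \eqref{eq:limits}, this shows that $v_c=\inf\{v:\kappa(v)>0\}$ has the stated properties.
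\end{proof}

These results apply directly to the budget $B=\omega v$ of \cite{source}, where $\omega\sim n/(N\langle k\rangle)$ is the teachers' share of the edge ends and $\langle k\rangle$ is the mean degree. Let $B\to0$ with $BN\to\infty$, and keep the limits in (A3) fixed. The teachers then shift the tipping point by
\[
\langle k\rangle B\Big(\frac{\kappa(v)}v+o_\PP(1)\Big),\qquad\text{where}\quad \frac{\kappa(v)}{Jv}\to\frac{\capa}{\lambda^2}\Big(1-\frac{v_0}v\Big)\quad(J\to\infty).
\]
Of two fixed speeds, the higher is therefore better for large $J$. The same budget, spread so widely that $v<v_c$, moves the tipping point in the wrong direction.

\section{Results}\label{sec:results}
We consider two random multigraphs on $N+\ell$ nodes. The teachers are the $\ell$ nodes of highest degree, and $k_A$ is their total degree.
\begin{itemize}
\item[(CM)] The configuration model with independent degrees $k\ge3$, where $P(k)\sim\mathrm{const}\cdot k^{-\gamma}$ and $\gamma>2$. One degree is raised by one if the sum is odd. Here $1\le\ell=o(N)$.
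\item[(BA)] The Barab\'asi--Albert network as in \cite{mps}: grow a preferential attachment tree, and merge consecutive groups of $m_{BA}\ge2$ vertices. Here $\ell\ge1$ is fixed.
\end{itemize}

\begin{theorem}\label{thm:hubs}
Let $h$ be balanced, $x=x_u$ and $H_A(0)>x_u$. For either network and every large enough fixed $J$, there are deterministic $\sigma$, $\kappa$ and $v_c$ as in Theorem~\ref{thm:speed}, not depending on $\ell$, with the following property. For $v\ne v_c$, whp $\tau\le\frac2\lambda\log N$, and
\begin{equation}\label{eq:prob}
\PP(\text{saved}\mid\text{network})=\Phi\Big(\frac{\kappa(v)\,k_A}{\sigma\sqrt N}\Big)+o_\PP(1),
\end{equation}
where $\Phi$ is the standard Gaussian distribution function. In particular:
\begin{itemize}
\item[(a)] In \textup{(CM)} with $\gamma<3$, the probability tends to $1$ for $v>v_c$ and to $0$ for $v<v_c$, already for $\ell=1$.
\item[(b)] In \textup{(CM)} with $\gamma>3$, the same limits hold if $\ell\gg N^{(\gamma-3)/(2\gamma-4)}$. The probability tends to $1/2$ if $\ell\ll N^{(\gamma-3)/(2\gamma-4)}$.
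\item[(c)] In \textup{(BA)}, and in \textup{(CM)} with $\gamma=3$ and $\ell$ fixed, the probability converges in law to a random variable. This variable lies in $(1/2,1)$ for $v>v_c$ and in $(0,1/2)$ for $v<v_c$.
\end{itemize}
\end{theorem}

\begin{proof}
We represent each network by a base network and ties. We check (A1)--(A3) in probability, with $\Lambda$, $\alpha$ and the local limits deterministic, with $K$ tight, and with $n/k_A\to1$. Theorems~\ref{thm:main} and \ref{thm:speed} then apply conditionally on the base network and the $\pi_e$. Since $x_N=x_u$, $\kappa(v)\ne0$, and $\mathcal N_N$ is independent of the ties, \eqref{eq:prob} follows. The bound on $\tau$ follows too, because $\limsup_N\PP(|x_u-X_c|<\varepsilon\nu)\to0$ as $\varepsilon\to0$.

\emph{The configuration model.} By the standard asymptotics of order statistics, $k_A$ is of order
\[
N^{1/(\gamma-1)}\,\ell^{(\gamma-2)/(\gamma-1)}=o(N)
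\]
in probability. For fixed $\ell$, $k_AN^{-1/(\gamma-1)}$ has a positive finite limit in law. Given \eqref{eq:prob}, this yields (a), (b) and the (CM) part of (c).

Condition on the degrees and on the number $n\sim k_A$ of edges between teachers and regular nodes. If $n$ is odd, turn one uniform regular half-edge into a link with $\pi_e=1$. Match the remaining regular half-edges uniformly to obtain $G$, and cut a uniform set of $\lfloor n/2\rfloor$ edges. This produces the correct law, and the cuts are negatively correlated. They contribute $O(\nu k_i)$ to $q_i$, and the link contributes $N^{-1/(1+\alpha)}$ to $\|q\|_{1+\alpha}$. So (A2) holds for $0<\alpha<\min(\gamma-2,1/(\gamma-1))$. The local limits are Galton--Watson trees with all degrees at least three \cite{hofstad}, which gives (A3).

Expansion is known \cite{gms}. We include the count to show that no bound on the maximum degree is needed. Let there be $\mathsf D$ half-edges, and let $\mathsf h$ be the binary entropy. There are at most $e^{\mathsf D\mathsf h(\mathsf V/\mathsf D)/3}$ node sets of total degree $\mathsf V\le\mathsf D/2$. A given set of $2s$ half-edges is matched within itself with probability at most $\binom{\mathsf D/2}{s}^{-1}\le\sqrt{8s}\,e^{-\mathsf D\mathsf h(2s/\mathsf D)/2}$. So the probability that some set has at most $c_0\mathsf V$ boundary edges is at most
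\[
\sum_{3\le\mathsf V\le\mathsf D/2}2\sqrt{\mathsf V}\exp\Big(\mathsf V\mathsf h(c_0)-\big(\tfrac16-\tfrac{c_0}2\big)\mathsf V\log\frac{\mathsf D}{\mathsf V}\Big)=o(1)
\]
for small $c_0>0$. A single node of degree two, left by the link, whp only subdivides an edge. Cheeger's inequality gives (A1).

\emph{The Barab\'asi--Albert network.} We use three known facts.
\begin{itemize}
\item The tree has a P\'olya urn representation \cite{bbcs,ghhr}. There are weights $w_t$ with partial sums $\Sigma_t$, such that the ratios $w_t/\Sigma_t$, $t\ge2$, are independent $\mathrm{Beta}(1,2t+O(1))$ variables. Given the weights, each vertex $t$ independently attaches to $s<t$ with probability $w_s/\Sigma_{t-1}$.
\item Marked with rescaled arrival times, the network converges locally in probability to the P\'olya point tree, in which every node has $m_{BA}$ older neighbours \cite[Theorem~1.5]{ghhr}.
\item For some $c_0>0$, whp every set $\mathcal S$ of at most half the nodes has at least $c_0|\mathcal S|$ boundary edges \cite{mps}.
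\end{itemize}
Implied constants below may depend on the weights. The increments of $\log\Sigma_t$ are independent exponentials with means $1/(2t+O(1))$, so $\Sigma_t/\sqrt t$ has a positive finite limit almost surely. Node $i$ has total weight $w(i)=O(\zeta_i/\sqrt i)$, where the $\zeta_i$ have bounded moments of all orders. Thus $w(i)\to0$. By Chernoff's bound, whp the $\ell$ nodes of highest degree are the $\ell$ heaviest. Take these as teachers, with total weight $w_A$.

Condition on the weights, and on the network up to some node later than all teachers. The teacher edges already present become links with $\pi_e=1$. Each later vertex $t$ draws its base edge among earlier regular vertices, proportionally to weight. That edge is rewired independently with probability $\pi_t=w_A/\Sigma_{t-1}\asymp t^{-1/2}$. This produces the correct law. Both $n/\sqrt N$ and $k_A/\sqrt N$ converge in probability to the same positive finite limit, which with \eqref{eq:prob} gives (c).

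For (A2), the contribution of later vertices to $q_i$ is a sum of independent terms. The term for $t$ equals $\pi_t$ with probability $O(w(i)/\sqrt t)$, and is zero otherwise. Rosenthal's inequality gives
\[
\E[q_i^{3/2}\mid w]=O\big((1+\zeta_i)^{3/2}\,i^{-3/4}\log^{3/2}(3N/i)\big).
\]
Summing over $i$, we find $\|q\|_{3/2}=O_\PP(N^{-1/2})$. This is (A2) with $\alpha=1/2$.

For (A3), note that $G$ differs from the full network in $o(N)$ edges, so it has the same marked local limit. Choosing a tie reweights the arrival time $y$ of the root by the integrable factor $y^{-1/2}$. Both sides of any edge contain a binary tree of older neighbours, so both are transient.

For (A1), whp $G$ is such that the full network expands with conditional probability at least $1/2$. For a set $\mathcal S$ of at most $N/2$ regular nodes, averaging over the ties then gives
\[
|\partial_G\mathcal S|\ge\tfrac12c_0|\mathcal S|-\sum_{i\in\mathcal S}\E k_i^A .
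\]
Choose $i_1$, independent of $N$, so that $\E k_i^A\le c_0/8$ for $i>i_1$. The regular nodes $i\le i_1$ have boundedly many teacher edges in total. Hence $|\partial_G\mathcal S|\ge c_0|\mathcal S|/4$, unless $\mathcal S$ has bounded size and contains one of these nodes. In that case the bound holds as well, because each of these nodes has a diverging number of distinct neighbours in $G$. The total degree of $\mathcal S$ is at most $2m_{BA}|\mathcal S|+|\partial_G\mathcal S|$. Cheeger's inequality therefore gives a deterministic $\Lambda$.
\end{proof}

Random ties are not needed for the lower bound on the exponent.

\begin{theorem}\label{thm:any}
Let $G$ satisfy \textup{(A1)} and converge locally. Let $0<\varepsilon<1/2$, and let $J\Lambda\ge C_0(1+k_s^2)$ for a suitable $C_0=C_0(h,\varepsilon)$. Turn any set of nodes of total degree at most $N^{1/2-\varepsilon}$, chosen independently of the noise, into teachers. Then $X_c$ changes by $o_\PP(N^{-1/2})$, and the probability of being saved changes by $o(1)$, uniformly in $x$.
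\end{theorem}
\begin{proof}
Lemmas~\ref{lem:drift}--\ref{lem:decide} hold for any fixed $p\ge8$ and do not use the ties. Take $p=7/\varepsilon$ and $\nu=N^{-1/2-\varepsilon}$. At each teacher $j$, keep an auxiliary variable $H_j$ that follows the base equation. Then \eqref{eq:forced} holds on $G$, where $f_i$, for regular $i$, is the sum of $J(H_A-H_j)$ over the edges from $i$ to teachers $j$. The proof of Lemma~\ref{lem:mom} is unchanged, with $d_i=k_i^A$. Up to time $\tau$, the auxiliary variables alter the mean opinion by $o(1)$.

Since $\max_ig_i\le N^{1/p}\|g\|_p$, we have $\E\int_0^T\ip g{|f|}\le C_J\nu N^{1/p}$. Start from $X_0\pm N^{-(1+\varepsilon)/2}$. Apply Lemma~\ref{lem:decide} with $t_1=0$, $t_2=\frac2\lambda\log N$ and $\epsilon=\nu^{1-1/p}$. Its hypotheses hold whp, because $\nu N^{3/p}=o(N^{-(1+\varepsilon)/2})$. So $X_c=X_0+o_\PP(N^{-1/2})$, both with and without the teachers. Lemma~\ref{lem:clt} gives the claim about probabilities.
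\end{proof}

\section{Conclusion}
For a strongly conforming society with a common initial belief, we obtained the tipping point of the networked Langevin model directly from its microscopic equations. On the sparse expanders considered here, noise moves it by order $N^{-1/2}$, and $n$ teacher edges move it by $\kappa(v)n/N$. On a balanced topic, these terms are comparable when the teachers' total degree is of order $\sqrt N$. This is why a single hub becomes decisive below $\gamma=3$, and why the Barab\'asi--Albert network is critical. In the strong-conformity limit, the society weighs what a teacher says at time $t$ by $e^{-\lambda t}$. A slow teacher is therefore heard mainly while still wrong.

Our results do not cover weak conformity, networks without a spectral gap, or a society that has already settled in the delusional well. It remains open how far towards the ordering transition the square-root law persists.

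\end{document}
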